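\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Reg}{\operatorname{Regret}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of Logarithmic Regret for\\ Regularized Online Allocation by Amortization}
\author{Claude}
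\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Ma, Cao, Tsang and Xia that adaptive dual re-solving has $O(\log T)$ regret for online allocation with hard budgets, possibly non-concave rewards and a non-separable regularizer. We spread each period's consumption error evenly over the later periods. Total consumption is unchanged, so Jensen's inequality separates the regularizer on every sample path. Each period then loses at most a multiple of the squared solver error and the squared error carried forward, and one second-moment estimate finishes the proof. The argument needs no strict complementarity and improves the dependence on the dimensions. We also prove directly that approximate empirical dual solutions are as accurate as the theorem requires.
\end{abstract}

\section{Introduction}

In online resource allocation, a decision maker answers $T$ requests one at a time and pays for the answers out of $m$ fixed budgets. Goals such as fairness and load balancing are modeled by adding to the reward a concave function of the average consumption \citep{BLM}. This regularizer couples all the periods. For i.i.d.\ requests from an unknown distribution, \citet[Theorem~3]{MCTX} showed that the optimal regret order $O(\log T)$ is still attainable. Their policy prices the resources by approximately re-solving an empirical dual problem at the average remaining budget.

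Their proof bounds three quantities in turn. The cumulative price error is handled by induction on a nonlinear recurrence for the budgets. The number of periods lost after a stopping time is handled by one argument for binding resources and another for slack ones. The regularizer is handled through a terminal multiplier, which needs its own convergence lemma. We show that a change of bookkeeping replaces all three by one estimate.

\subsection{Contributions}

\textit{Amortized consumption.} Let $a_t$ be the consumption that the fluid problem plans for period $t+1$, and let $c_{t+1}$ be the actual consumption. Put
\[
W_t=\sum_{s=1}^t\frac{c_s-a_{s-1}}{T-s},\qquad w_t=a_t+W_t .
\]
The vectors $w_t$ have the same sum as the vectors $c_t$, so Jensen's inequality lets us evaluate the regularizer at each $w_t$ separately. As long as $W_t$ is small, $w_t$ equals the optimal fluid consumption in every priced resource and is within $O(\norm{W_t})$ of it in the others. The resulting loss is $O(\norm{W_t}^2)$. The triangle inequality gives $\E\norm{W_t}^2=O(1/(T-t))$, and the regret is a harmonic sum.

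\textit{Regret analysis at full strength.} Theorem~\ref{thm:regret} has the same algorithm, benchmark and solver condition as the original theorem. It allows non-concave rewards, non-convex action sets, negative consumption and nonsmooth regularizers. For $n$-dimensional actions its constant is $O(m^{5/2}n\log m)$, which is within the original $O(m^2n^2\log m)$ because the assumptions force $m=O(n)$. Strict complementarity is never used. For locally smooth regularizers this answers the question of \citet{MCTX} whether their non-degeneracy assumption can be dropped.

\textit{Dual convergence.} The regret theorem takes the accuracy of the prices as a hypothesis. To make the account complete, Theorem~\ref{thm:dual} verifies that hypothesis by one pathwise inequality, valid for all budgets and all solvers at once. The proof of Theorem~\ref{thm:regret} does not use it. Apart from basic convex analysis, the only results quoted in this paper are Bernstein's inequality and the volumetric bound for nets, both in the proof of Theorem~\ref{thm:dual}.

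\subsection{Related Work}

\subsubsection{Online Linear Allocation}
Error sums with weights $1/(T-s)$ come from revenue management with known demand \citep{JK,Jasin}. In particular, the self-adjusting prices of \citet{Jasin} correct each demand error evenly over the remaining horizon. We borrow that idea and use it only for accounting. See \citet{BBP} for a survey of such martingale arguments.

For an unknown distribution, \citet{LY} obtained $O(\log T\log\log T)$ regret. From them we take the comparison with a fixed optimal price and the device of stopping when the average budget leaves a neighborhood. \citet{Bray} reached $O(\log T)$. He splits the inventory process into a martingale and a drift, as we do with $W_t$, and uses empirical processes to make dual convergence uniform in the budget. \citet{Lyu} attains $O(\log T)$ with a different, first-order policy, through separate estimates for early prices, late prices and the exit time. These three papers assume non-degeneracy and have no regularizer.

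When the distribution is known, strict complementarity has been removed before. \citet{JMZ} obtain $O(\log T)$ under second-order growth, and \citet{CW} obtain $O(\log^2T)$ under weaker conditions. \citet{AJS} allow zero prices and changing binding sets in a pricing model with residual correction.

\subsubsection{Online Convex Allocation}
\citet{AD} and \citet{BLM} treat concave functions of average consumption by Fenchel duality, with regret of order $\sqrt T$. Comparing the regularizer with its values at auxiliary per-period targets is familiar from this work. There the targets match total consumption only approximately, whereas ours match it exactly. We know of no proof, other than that of \citet{MCTX}, of logarithmic regret in their setting, and of no earlier use of amortization to separate a regularizer.

\subsection{Notations}
We write $\norm{\cdot}$ for the Euclidean or operator norm and $\norm{X}_{L^2}=(\E\norm X^2)^{1/2}$. The order $\preceq$ is coordinatewise, and $v_I$ is the restriction of $v$ to the index set $I$. The symbol $\partial$ denotes the subdifferential of a convex function or the superdifferential of a concave one. The letter $C$ denotes absolute constants. In $O(\cdot)$ bounds all parameters except $m,n,T$ are fixed, and $\log m$ means $\max\{1,\log m\}$.

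\section{Regularized Online Allocation Problem}

Request $t$ consists of a reward function $f_t$ and a matrix $b_t\in\R^{m\times n}$. Actions lie in a closed set $\cX\subseteq\R^n_+$ containing $0$. The problem is
\begin{equation}\label{eq:primal}
\max_{x_1,\dots,x_T\in\cX}\ \sum_{t=1}^Tf_t(x_t)+T\,r\Big(\frac1T\sum_{t=1}^Tb_tx_t\Big)
\quad\text{subject to}\quad\sum_{t=1}^Tb_tx_t\preceq Td .
\end{equation}
The regularizer $r$ is defined on a closed convex set $\cZ$ containing every possible $b_tx$. An online policy chooses $x_t$ after seeing the first $t$ requests and may never overdraw a budget. Its \emph{regret} is the expected optimum of \eqref{eq:primal} minus the expected objective that it achieves.

\subsection{The dual problem}
For a price $\nu\in\R^m$ and a multiplier $\mu\in\R^m$, let
\[
\phi_t(\nu)=\max_{x\in\cX}\{f_t(x)-\nu^\top b_tx\},\qquad
\psi(\mu)=\sup_{a\in\cZ}\{r(a)+\mu^\top a\}.
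\]
The policy uses a fixed measurable maximizer $\tilde x_t(\nu)$ in the first formula. Put $z_t(\nu)=b_t\tilde x_t(\nu)$, $y(\nu)=\E z_t(\nu)$ and $h(\nu)=\E\phi_t(\nu)$. The functions $\phi_t$ and $h$ are convex, with subgradients $-z_t$ and $-y$. For a budget $d'$ and $\lambda\succeq0$, the \emph{fluid} and \emph{empirical} dual objectives are
\[
D(\lambda,\mu,d')=h(\lambda+\mu)+\psi(\mu)+\lambda^\top d',\qquad
\bar D_t(\lambda,\mu,d')=\frac1t\sum_{s=1}^t\phi_s(\lambda+\mu)+\psi(\mu)+\lambda^\top d'.
\]

\subsection{Assumptions}
The five assumptions below are those of \citet{MCTX}, with the last two weakened.

\begin{assumption}[Bounded arrivals]\label{a:bdd}
The requests are i.i.d. For all $x\in\cX$ we have $\norm x_\infty\le\bar x$ and $|f_t(x)|\le\bar f$. Also $\norm{b_t}\le\bar b$ and $d\in\Omega_d:=(\underline d,\infty)^m$. All these constants are positive.
\end{assumption}

\begin{assumption}[Regularizer]\label{a:reg}
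On $\cZ$, the function $r$ is concave, satisfies $|r|\le\bar r$, and has at each point a supergradient of $\ell_\infty$-norm at most $G$.
\end{assumption}

Set
\[
K=\sqrt n\,\bar b\bar x,\quad \Lambda=2(\bar f+\bar r)/\underline d,\quad
\Theta=[0,\Lambda]^m\times[-G,G]^m,\quad\Omega=\{\nu:\norm\nu_\infty\le\Lambda+G\}.
\]
Thus $\norm{b_tx}\le K$. Like \citet{MCTX}, we confine $\mu$ to $[-G,G]^m$, and we set $\psi=+\infty$ elsewhere. We extend $r$ to $\R^m$ by the formula $\sup_{a'\in\cZ}\{r(a')-G\norm{a-a'}_1\}$. The extension is concave and $G$-Lipschitz in $\ell_1$, and $\psi$ is the convex conjugate of $-r$.

The next two assumptions are imposed for every $\nu\in\Omega$ and every $p=\lambda'+\mu'$, where $(\lambda',\mu')$ minimizes $D(\cdot,\cdot,d')$ for some $d'\in\Omega_d$.

\begin{assumption}[Growth]\label{a:growth}
The least eigenvalue of $\E b_tb_t^\top$ is $\sigma_{\min}>0$, and for some $\underline{\mathcal L}_f>0$,
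\[
\E\big[\ip{z_t(p)-z_t(\nu)}{\nu-p}\bigm| b_t\big]\ge\underline{\mathcal L}_f\norm{b_t^\top(\nu-p)}^2 .
\]
\end{assumption}

\begin{assumption}[Smoothness]\label{a:smooth}
$\E\big[\norm{\tilde x_t(\nu)-\tilde x_t(p)}\bigm| b_t\big]\le L_1\norm{b_t^\top(\nu-p)}$.
\end{assumption}

We use only the averaged forms. With $\alpha=\sigma_{\min}\underline{\mathcal L}_f$ and $L=\bar b^2L_1$, these are
\begin{equation}\label{eq:reg}
\ip{y(p)-y(\nu)}{\nu-p}\ge\alpha\norm{\nu-p}^2,\qquad
\norm{y(\nu)-y(p)}\le\E\norm{z_t(\nu)-z_t(p)}\le L\norm{\nu-p}.
\end{equation}
In particular $\alpha\le L$. Taking the trace of $\E b_tb_t^\top$ gives $m\sigma_{\min}\le n\bar b^2$, so $m=O(n)$.

\begin{lemma}[Optimality conditions]\label{lem:kkt}
Under Assumptions \ref{a:bdd}--\ref{a:smooth}, $D(\cdot,\cdot,d')$ has compact sublevel sets for each $d'\in\Omega_d$. Let $(\lambda',\mu')$ be a minimizer, $\nu'=\lambda'+\mu'$ and $a'=y(\nu')$. Then $\norm{\lambda'}_1<\Lambda$, and
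\begin{gather}
a'\preceq d',\qquad\ip{\lambda'}{d'-a'}=0,\qquad-\mu'\in\partial r(a'),\label{eq:kkt}\\
D(\lambda,\mu,d')-D(\lambda',\mu',d')\ge\tfrac\alpha2\norm{\lambda+\mu-\nu'}^2\quad\text{for all }(\lambda,\mu)\in\Theta.\label{eq:qg}
\end{gather}
\end{lemma}

By \eqref{eq:qg}, $\nu'$ and $a'$ depend only on $d'$. We call them $\nu^*(d')$ and $a^*(d')$. At the initial budget $d$ we write $\nu^*$ and $a^*$, and we fix a minimizer $(\lambda^*,\mu^*)$.

\begin{assumption}[Priced resources]\label{a:nd}
There is a set $I\subseteq\{1,\dots,m\}$ with the following properties.
\begin{enumerate}
\item[(i)] Every minimizer $(\lambda,\mu)$ of $D(\cdot,\cdot,d)$ has $\{i:\lambda_i>0\}=I$.
\item[(ii)] For some $\bar{\mathcal L}_r$ and $\delta_0>0$, we have $|g_i-g_i^*|\le\bar{\mathcal L}_r\norm{a-a^*}$ whenever $i\notin I$, $\norm{a-a^*}<\delta_0$, $g\in\partial r(a)$ and $g^*\in\partial r(a^*)$.\footnote{This is a condition on the original $r$, because $a^*$ is interior to $\cZ$. Indeed, if $u\ne0$ were an outer normal at $a^*$, then \eqref{eq:reg} would place $y(\nu^*-su)$ outside $\cZ$ for small $s>0$.}
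\end{enumerate}
\end{assumption}

\citet{MCTX} speak of \emph{the} optimal dual solution, and further require strict complementarity: $a_i^*<d_i$ for $i\notin I$. We do not need this.

For $i\notin I$ we have $\nu_i^*=\mu_i^*$, and $-\mu^*\in\partial r(a^*)$. Two supergradients of $r$ differ by at most $2G$ in each coordinate. So, with $M=\sqrt m\max\{\bar{\mathcal L}_r,2G/\delta_0\}$, part (ii) gives
\begin{equation}\label{eq:r}
|\ip{\nu^*+g}{v}|\le M\norm{a-a^*}\norm v\qquad\text{whenever }a\in\R^m,\ g\in\partial r(a),\ v_I=0 .
\end{equation}

\begin{remark}
\citet{MCTX} also cap $\Omega_d$ at a large $\bar d$, and stipulate in the proof of their Lemma~3 that slack budgets never pass the cap. Any cap above $K$ is immaterial: if $d_i'>K$, every fluid or empirical minimizer has $\lambda_i=0$, and the minimizers do not depend on $d_i'$. We therefore omit the cap. One may instead keep their stipulation and take the radius $\delta$ of Lemma~\ref{lem:bind} below $\min_i(\bar d-d_i)$, since the regret bound uses \eqref{eq:reg} only at budgets that the algorithm visits.
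\end{remark}

\section{Dual Convergence}

The budget used at time $t$ depends on the sample that defines $\bar D_t$. We therefore give a bound that holds for all budgets simultaneously. Let $R=\sqrt m(\Lambda+G)$, $\beta=3+2RL/K$ and $H=m\log\beta$. Since $m=O(n)$, we have $\beta=O(1)$ and $K^2H=O(mn)$.

\begin{theorem}[Uniform dual convergence]\label{thm:dual}
Under Assumptions \ref{a:bdd}--\ref{a:smooth}, for each $t\ge1$ there is a function $Z_t$ of the first $t$ requests such that $\E Z_t^2\le CH/t$ and, for all $d'\in\Omega_d$ and $(\lambda,\mu)\in\Theta$,
\[
\norm{\lambda+\mu-\nu^*(d')}^2\le\frac4\alpha\Big(\bar D_t(\lambda,\mu,d')-\min_\Theta\bar D_t(\cdot,\cdot,d')\Big)+\frac{4K^2}{\alpha^2}Z_t^2 .
\]
\end{theorem}

The proof, in Section~\ref{pf:dual}, applies classical chaining to the secant slopes of $\phi_t$.

\section{Algorithm Framework}

Algorithm~\ref{alg} is the framework of \citet{MCTX}. The solver may be randomized. Let $\cF_t$ be generated by the requests and the solver's randomness up to time $t$. Request $t+1$ is independent of $\cF_t$.

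\begin{algorithm}[ht]
\caption{Adaptive re-solving}\label{alg}
\begin{algorithmic}
\STATE Start with $B_0=Td$, $d_0=d$ and $\nu_0=\lambda_0+\mu_0$, for any $(\lambda_0,\mu_0)\in\Theta$.
\FOR{$t=1,\dots,T$}
\STATE Observe $(f_t,b_t)$. Take $x_t=\tilde x_t(\nu_{t-1})$ if $z_t(\nu_{t-1})\preceq B_{t-1}$, and $x_t=0$ otherwise.
\STATE Put $c_t=b_tx_t$ and $B_t=B_{t-1}-c_t$. Stop if $t=T$.
\STATE Put $d_t=B_t/(T-t)$.
\STATE Find an approximate minimizer $(\lambda_t,\mu_t)\in\Theta$ of $\bar D_t(\cdot,\cdot,d_t)$, and put $\nu_t=\lambda_t+\mu_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}

We impose the weaker of the two alternatives in Condition~1 of \citet{MCTX}.

\begin{condition}[Accuracy of prices]\label{cond}
For $0\le t<T$,
\[
\E\Big[\norm{\nu_t-\nu^*(d_t)}^2\,\mathbf 1\{d_0,\dots,d_t\in\Omega_d\}\Big]\le C_4\Big(\frac1{t+1}+\frac1{T-t}\Big).
\]
\end{condition}

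\begin{theorem}[Regret upper bound]\label{thm:regret}
Suppose that Assumptions \ref{a:bdd}--\ref{a:nd} and Condition~\ref{cond} hold. Let $\delta$ be any radius for which Lemma~\ref{lem:bind} below holds, and put
\[
\kappa=\frac{1+2ML}\alpha,\quad Q=4K^2+98L^2C_4,\quad A=2(\bar f+\bar r)+(\Lambda+2\sqrt mG)\delta,\quad t_0=\lceil K/\underline d\rceil.
\]
Then, for every $T\ge1$, Algorithm~\ref{alg} satisfies
\[
\Reg\le At_0+\Big[4LC_4+\big(2\alpha L\kappa^3+A\delta^{-2}\big)Q\Big](1+\log T).
\]
In particular, $\Reg\le\mathring C\log T$ for $T\ge2$, with $\mathring C=O(m^{3/2}(n+C_4))$.
\end{theorem}

The bound is uniform over all distributions with the same parameters. With the value $C_4=O(mn\log m)$ used by \citet{MCTX}, it gives $\mathring C=O(m^{5/2}n\log m)$. As $m=O(n)$, this implies their Theorem~3.

We now set up the proof. Define the loss of an action and the loss of a consumption vector by
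\[
\ell_t(x)=\phi_t(\nu^*)-f_t(x)+\ip{\nu^*}{b_tx},\qquad
\rho(a)=r(a^*)-r(a)-\ip{\nu^*}{a-a^*}.
\]
The first step allows us to redistribute consumption over time in any way.

\begin{proposition}[Separation]\label{prop:sep}
If the bounded random vectors $w_0,\dots,w_{T-1}$ sum to $\sum_{t=1}^Tc_t$, then
\[
\Reg\le\sum_{t=0}^{T-1}\E\big[\ell_{t+1}(x_{t+1})+\rho(w_t)\big].
\]
\end{proposition}

The next two lemmas are deterministic. They concern the budgets in
\[
\cD(W)=\{d':d'\succeq d-W,\ d'_I=(d-W)_I\}.
\]

\begin{lemma}[Priced resources stay binding]\label{lem:bind}
There is a $\delta>0$ such that $\norm W\le\delta$ and $d'\in\cD(W)$ imply $d'\in\Omega_d$ and $a^*(d')_I=d'_I$.
\end{lemma}

The radius $\delta$ plays the role of $\delta_d$ in \citet{MCTX}, whose constant also contains its inverse square. Our proof gives an explicit admissible value.

\begin{lemma}[Quadratic loss]\label{lem:quad}
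If $\norm W\le\delta$ and $d'\in\cD(W)$, then
\[
\norm{\nu^*(d')-\nu^*}\le\kappa\norm W,\qquad\rho\big(a^*(d')+W\big)\le4ML^2\kappa^2\norm W^2 .
\]
\end{lemma}

We choose the $w_t$ to fit this lemma. For $t=0,\dots,T-1$ in turn, define
\begin{equation}\label{eq:W}
W_t=\sum_{s=1}^t\frac{c_s-a_{s-1}}{T-s},\qquad
a_t=\begin{cases}a^*(d_t)&\text{if $t$ is active},\\c_{t+1}&\text{otherwise},\end{cases}
\qquad w_t=a_t+W_t,
\end{equation}
where $t$ is called \emph{active} if $\norm{W_t}\le\delta$ and $t<T-t_0$. This event belongs to $\cF_t$. At the first inactive time $W_t$ freezes, so all later times are inactive. The construction has two pathwise properties.

First, \emph{$d_t\in\cD(W_t)$ at every active time}, so that $a^*(d_t)$ is defined. The inclusion holds at $t=0$. If it holds at an active time $t$, the budget equation $(T-t-1)d_{t+1}=(T-t)d_t-c_{t+1}$ gives
\[
(d_{t+1}+W_{t+1})-(d_t+W_t)=\frac{d_t-a^*(d_t)}{T-t-1}.
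\]
The right side is nonnegative by \eqref{eq:kkt} and vanishes on $I$ by Lemma~\ref{lem:bind}, so the inclusion holds at $t+1$. It follows that at an active time $d_t\in\Omega_d$, and every coordinate of $B_t$ exceeds $t_0\underline d\ge K$. Hence $x_{t+1}=\tilde x_{t+1}(\nu_t)$.

Second, \emph{the $w_t$ sum to the total consumption}. The $s$th summand in \eqref{eq:W} occurs in exactly $T-s$ of the $W_t$, and $a_{T-1}=c_T$. Therefore
\begin{equation}\label{eq:sum}
\sum_{t=0}^{T-1}w_t=\sum_{t=0}^{T-1}a_t+\sum_{s=1}^{T-1}(c_s-a_{s-1})=\sum_{t=1}^Tc_t .
\end{equation}

The only stochastic estimate that we need is the following.

\begin{lemma}[Carried error]\label{lem:W}
For $0\le t<T$, we have $\E\norm{W_t}^2\le Q/(T-t)$.
\end{lemma}

Lemma~\ref{lem:quad} charges an active period to $\norm{W_t}^2$ and the squared solver error. An inactive period, other than the last $t_0$, can also be charged to $\norm{W_t}^2$, because there $\norm{W_t}>\delta$. Summing over $t$ gives Theorem~\ref{thm:regret}. The complete proofs are in Sections \ref{pf:kkt}--\ref{pf:regret}.

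\section{Applications}

\subsection{Approximate and stochastic solvers}
\begin{corollary}
Let Assumptions \ref{a:bdd}--\ref{a:nd} hold. Suppose that the expected optimality gap of $(\lambda_t,\mu_t)$ for $\bar D_t(\cdot,\cdot,d_t)$ on $\Theta$ is $O(1/t+1/(T-t))$ for $1\le t<T$. Then $\Reg=O(m^{5/2}n\log T)$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:dual} with $d'=d_t$ gives Condition~\ref{cond} for $t\ge1$, with $C_4=O(mn)$. For $t=0$, use $\norm{\nu_0-\nu^*}\le2R$.
\end{proof}
For randomized solvers, \citet{MCTX} ask for the smaller gap $t^{-3/2}$ or $(T-t)^{-3/2}$.

\subsection{Linear programming, max-min fairness and load balancing}
\begin{corollary}
If $r$ has a Lipschitz gradient near $a^*$, then Assumption~\ref{a:nd} follows from Assumptions \ref{a:bdd}--\ref{a:smooth} and can be omitted from Theorem~\ref{thm:regret}.
\end{corollary}
\begin{proof}
By \eqref{eq:kkt}, the only minimizer at $d$ is $\mu^*=-\nabla r(a^*)$, $\lambda^*=\nu^*-\mu^*$. Let $I$ be the support of $\lambda^*$.
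\end{proof}
This covers $r=0$, and hence online linear programs that satisfy Assumptions \ref{a:bdd}--\ref{a:smooth}. It also covers $r(a)=\min_i a_i/d_i$ and $r(a)=-\max_i a_i/d_i$ when a single index attains the extremum at $a^*$. In each case a resource may be binding and have price zero.

\section{Discussion}
Re-solving spreads each past error over the remaining horizon, and our proof keeps its accounts in the same way. Once this is done, the regularizer and the stopping time need no stochastic analysis of their own. We have not revisited the lower bounds of \citet{MCTX} or their infrequent and first-order variants. We have also kept their requirement that \eqref{eq:reg} hold across budgets. \citet{Lyu} needs such bounds at only one price in the linear case, and it would be interesting to know whether that suffices with a regularizer.

\newpage
\begin{center}{\bf\Large Supplement}\end{center}

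\section{Proofs of Main Results}

\subsection{Proof of Lemma \ref{lem:kkt}}\label{pf:kkt}
Taking $x=0$ and $a=0$ gives $D(\lambda,\mu,d')\ge\lambda^\top d'-\bar f-\bar r$. Since $D$ is lower semicontinuous and $\mu$ is confined to a box, the sublevel sets are compact. Also $D(0,0,d')\le\bar f+\bar r$, so a minimizer has $\ip{\lambda'}{d'}\le\underline d\Lambda$. Thus $\norm{\lambda'}_1<\Lambda$, and $\nu'$ is interior to $\Omega$. For $\nu'+\Delta\in\Omega$, \eqref{eq:reg} gives
\[
h(\nu'+\Delta)-h(\nu')+\ip{a'}{\Delta}=\int_0^1\ip{a'-y(\nu'+s\Delta)}{\Delta}\,ds\in\Big[\tfrac\alpha2\norm\Delta^2,\ \tfrac L2\norm\Delta^2\Big].
\]
Hence $\nabla h(\nu')=-a'$. Optimality in $\lambda$ gives the first two conditions in \eqref{eq:kkt}. Optimality in $\mu$ gives $a'\in\partial\psi(\mu')$, which by conjugacy is the third. For \eqref{eq:qg}, add $\psi(\mu)-\psi(\mu')\ge\ip{a'}{\mu-\mu'}$ and $\ip{d'}{\lambda-\lambda'}\ge\ip{a'}{\lambda-\lambda'}$ to the lower bound in the display. \qed

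\subsection{Proof of Proposition \ref{prop:sep}}
For any actions $x_1,\dots,x_T$ with average consumption $\bar c$, the objective in \eqref{eq:primal} equals
\[
\Big[\sum_{t=1}^T\phi_t(\nu^*)+Tr(a^*)+T\ip{\nu^*}{a^*}\Big]-\sum_{t=1}^T\ell_t(x_t)-T\rho(\bar c).
\]
We have $\ell_t\ge0$. If $\bar c\preceq d$, then \eqref{eq:kkt} gives $\rho(\bar c)\ge\ip{\lambda^*}{a^*-\bar c}=\ip{\lambda^*}{d-\bar c}\ge0$. So the offline optimum is at most the bracket, which does not depend on the actions. For the actions of the algorithm, it follows that $\Reg\le\E[\sum_t\ell_t(x_t)+T\rho(\bar c)]$. Finally, $T\rho(\bar c)\le\sum_t\rho(w_t)$ because $\rho$ is convex. \qed

\subsection{Proof of Lemma \ref{lem:bind}}
Let $\gamma$ be the least value of $D(\lambda,\mu,d)-D(\lambda^*,\mu^*,d)$ over the points with $\lambda_i=0$ for some $i\in I$, with $\gamma=\infty$ if $I$ is empty. Compactness of the sublevel sets and Assumption~\ref{a:nd}(i) give $\gamma>0$. Take
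\[
\delta=\tfrac12\min\big\{\gamma/\Lambda,\ \min\nolimits_i(d_i-\underline d)\big\}.
\]
Then $d'\in\Omega_d$. Let $(\lambda',\mu')$ be a minimizer at $d'$. Since $\lambda'\succeq0$ and $\lambda^*$ is supported on $I$,
\[
D(\lambda',\mu',d)-\ip{W}{\lambda'}\le D(\lambda',\mu',d')\le D(\lambda^*,\mu^*,d')=D(\lambda^*,\mu^*,d)-\ip W{\lambda^*}.
\]
Thus $D(\lambda',\mu',d)-D(\lambda^*,\mu^*,d)<2\Lambda\delta\le\gamma$. So $\lambda'_i>0$ for all $i\in I$, and \eqref{eq:kkt} gives $a^*(d')_I=d'_I$. \qed

\subsection{Proof of Lemma \ref{lem:quad}}
Use the notation of Lemma~\ref{lem:kkt}, and put $\Delta=\nu'-\nu^*$ and $v=a'+W-a^*$. Since $a'_I=(d-W)_I$ and $a_I^*=d_I$, we have $v_I=0$. By \eqref{eq:reg}, $\norm v\le L\norm\Delta+\norm W$.

We compare $a'$ with $\tilde a=a^*-W$, noting that $a'-\tilde a=v$ and $\tilde a\preceq d'$. By \eqref{eq:kkt}, $\ip{\lambda'}v=\ip{\lambda'}{d'-\tilde a}\ge0$. For $g\in\partial r(\tilde a)$, monotonicity of $\partial r$ gives $\ip{\mu'+g}v\ge0$. Adding these two inequalities and using \eqref{eq:r},
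\[
-\ip\Delta v\le\ip{\nu^*+g}v\le M\norm W\norm v .
\]
The growth bound in \eqref{eq:reg} now yields
\[
\alpha\norm\Delta^2\le\ip{a^*-a'}\Delta=\ip{W-v}\Delta\le\norm W\big(\norm\Delta+M\norm v\big).
\]
If $L\norm\Delta>\norm W$, then $\norm v\le2L\norm\Delta$, and the display gives $\norm\Delta\le\kappa\norm W$. Otherwise the same bound holds because $L\kappa\ge1$. In both cases $\norm v\le2L\kappa\norm W$.

Finally, for $g'\in\partial r(a^*+v)$, concavity and \eqref{eq:r} give
\[
\rho(a'+W)=\rho(a^*+v)\le-\ip{\nu^*+g'}v\le M\norm v^2\le4ML^2\kappa^2\norm W^2 .\tag*{\qedsymbol}
\]

\subsection{Proof of Lemma \ref{lem:W}}
Let $e_t=\norm{\nu_t-\nu^*(d_t)}$ if $t$ is active, and $e_t=0$ otherwise. At an active time $d_0,\dots,d_t\in\Omega_d$, so Condition~\ref{cond} bounds $\E e_t^2$. We have
\[
c_s-a_{s-1}=\mathbf 1\{s-1\text{ is active}\}\Big(\big[z_s(\nu_{s-1})-y(\nu_{s-1})\big]+\big[y(\nu_{s-1})-a^*(d_{s-1})\big]\Big).
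\]
The first part is a martingale difference with second moment at most $K^2$. The second has norm at most $Le_{s-1}$, by \eqref{eq:reg}. Orthogonality and the triangle inequality give
\[
\norm{W_t}_{L^2}\le K\Big(\sum_{s=1}^t\frac1{(T-s)^2}\Big)^{1/2}+L\sqrt{C_4}\sum_{s=1}^t\Big(\frac1{\sqrt s\,(T-s)}+\frac1{(T-s)^{3/2}}\Big).
\]
Put $j=T-t$. Then $\sum_{k\ge j}k^{-2}\le2/j$, $\sum_{k\ge j}k^{-3/2}\le3/\sqrt j$, and
\[
\sum_{s=1}^t\frac1{\sqrt s\,(T-s)}\le\frac1{\sqrt j}\sum_{s=1}^{T-1}\frac1{\sqrt{s(T-s)}}\le\frac2{\sqrt j}\sum_{1\le s\le T/2}\sqrt{\frac2{sT}}\le\frac4{\sqrt j}.
\]
Hence $\norm{W_t}_{L^2}\le(\sqrt2K+7L\sqrt{C_4})/\sqrt j\le\sqrt{Q/j}$. \qed

\subsection{Proof of Theorem \ref{thm:regret}}\label{pf:regret}
Put $\Gamma_t=\E[\ell_{t+1}(x_{t+1})+\rho(w_t)\mid\cF_t]$. By Proposition~\ref{prop:sep} and \eqref{eq:sum}, $\Reg\le\sum_{t=0}^{T-1}\E\Gamma_t$.

\medskip\noindent\textit{Step 1: active times.} Here $x_{t+1}=\tilde x_{t+1}(\nu_t)$. The subgradient inequality for $\phi_{t+1}$ at $\nu^*$ gives
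\begin{align*}
\ell_{t+1}(x_{t+1})&=\phi_{t+1}(\nu^*)-\phi_{t+1}(\nu_t)-\ip{z_{t+1}(\nu_t)}{\nu_t-\nu^*}\\
&\le\ip{z_{t+1}(\nu^*)-z_{t+1}(\nu_t)}{\nu_t-\nu^*}.
\end{align*}
By \eqref{eq:reg}, the conditional mean is at most $L\norm{\nu_t-\nu^*}^2$. Since $d_t\in\cD(W_t)$, Lemma~\ref{lem:quad} gives
\[
\Gamma_t\le L\big(e_t+\kappa\norm{W_t}\big)^2+4ML^2\kappa^2\norm{W_t}^2\le2Le_t^2+2\alpha L\kappa^3\norm{W_t}^2 .
\]

\noindent\textit{Step 2: inactive times.} Here $w_t=c_{t+1}+W_t$, and
\[
\ell_{t+1}(x_{t+1})+\rho(c_{t+1})=\big[\phi_{t+1}(\nu^*)+\ip{\nu^*}{a^*}\big]-f_{t+1}(x_{t+1})+r(a^*)-r(c_{t+1}).
\]
The bracket has conditional mean $\E f_1(\tilde x_1(\nu^*))\le\bar f$, and $a^*,c_{t+1}\in\cZ$. The function $\rho$ is Lipschitz with constant $\sqrt mG+\norm{\nu^*}\le\Lambda+2\sqrt mG$. Either $\norm{W_t}>\delta$ or $t\ge T-t_0$, so
\[
\Gamma_t\le2(\bar f+\bar r)+(\Lambda+2\sqrt mG)\norm{W_t}\le A\delta^{-2}\norm{W_t}^2+A\,\mathbf 1\{t\ge T-t_0\}.
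\]

\noindent\textit{Step 3: summation.} By Condition~\ref{cond} and Lemma~\ref{lem:W},
\[
\Reg\le At_0+\sum_{t=0}^{T-1}\Big[2LC_4\Big(\frac1{t+1}+\frac1{T-t}\Big)+\big(2\alpha L\kappa^3+A\delta^{-2}\big)\frac Q{T-t}\Big].
\]
Each harmonic sum is at most $1+\log T$, which proves the bound. The order of $\mathring C$ follows from $\kappa,A=O(\sqrt m)$, $t_0=O(\sqrt n)$ and $Q=O(n+C_4)$. \qed

\subsection{Proof of Theorem \ref{thm:dual}}\label{pf:dual}
For a function $g$ of one request, let $\mathbb G_tg$ be its average over the first $t$ requests minus its expectation. We use two textbook facts \citep[Sections 2.8 and 4.2]{V}.

\begin{itemize}
\item A subset of a ball of radius $R$ in a $k$-dimensional normed space contains an $\varepsilon$-net of itself with at most $(1+2R/\varepsilon)^k$ points.
\item (Bernstein) If $|g|\le2$ and $\E g^2\le\sigma^2$, then $|\mathbb G_tg|>\sigma\sqrt{2s/t}+3s/t$ has probability at most $2e^{-s}$. For $N$ such functions, a union bound and integration give
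\begin{equation}\label{eq:bern}
\big\|\max\nolimits_j|\mathbb G_tg_j|\big\|_{L^2}\le C\big(\sigma\sqrt{\log(2N)/t}+\log(2N)/t\big).
\end{equation}
\end{itemize}

Drop the index of a generic request, and let $S=\{\nu^*(d'):d'\in\Omega_d\}$. For $p\in S$ and $\nu\in\Omega\setminus\{p\}$, put $u=(\nu-p)/\norm{\nu-p}$ and define the \emph{slope}
\[
g_{p,\nu}=\frac{\phi(p)-\phi(\nu)}{K\norm{\nu-p}}=\frac1K\int_0^1\ip{z(p+s(\nu-p))}u\,ds\in[-1,1].
\]

\noindent\textit{Step 1: nets of slopes.} Let $k\ge1$, $\varepsilon=2^{-k}$ and $\eta=\varepsilon K/L$. We construct a set $\cN_k$ of functions with values in $[-1,1]$ that approximates every slope within $4\varepsilon$ in $L^1$, and within $4\varepsilon$ pointwise if $\norm{\nu-p}>\eta$.

If $\norm{\nu-p}\le\eta$, use $\ip{z(p')}{u'}/K$, where $p'$ approximates $p$ in an $\eta$-net of $S$ and $u'$ approximates $u$ in an $\varepsilon$-net of the unit sphere. By \eqref{eq:reg} at $p'$, the $L^1$ error is at most $2L\eta/K+\varepsilon=3\varepsilon$.

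For the pairs with $\norm{\nu-p}>\eta$, take an $\varepsilon\eta$-net of these pairs in the norm $\max\{\norm p,\norm\nu\}$, and use the slopes of the net. Passing to the net changes each of $(\phi(p)-\phi(\nu))/K$ and $\norm{\nu-p}$ by at most $2\varepsilon\eta$. So it changes their ratio by at most $4\varepsilon$.

Altogether $|\cN_k|\le(\beta/\varepsilon)^{2m}+(\beta/\varepsilon^2)^{2m}\le e^{8kH}$.

\medskip\noindent\textit{Step 2: chaining.} We find $Z_t$ with $\E Z_t^2\le CH/t$ such that every pair $(p,\nu)$ satisfies
\begin{equation}\label{eq:alt}
|\mathbb G_tg_{p,\nu}|\le Z_t\qquad\text{or}\qquad\norm{\nu-p}\le KZ_t/L .
\end{equation}
If $t\le H$, take $Z_t=2$. Otherwise let $J=\lceil\log_2(t/H)\rceil$. For a slope $g$, let $g_k$ be its approximation in $\cN_k$, and let $g_0=0$. Set
\[
Z_t=8\cdot2^{-J}+\sum_{k=1}^J\max_g|\mathbb G_t(g_k-g_{k-1})| .
\]
If $\norm{\nu-p}>2^{-J}K/L$, then $|g-g_J|\le4\cdot2^{-J}$ pointwise, and telescoping gives the first alternative in \eqref{eq:alt}. Otherwise the second holds.

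The $k$th maximum ranges over at most $e^{16kH}$ functions. Each is bounded by $2$ and has $L^1$ norm at most $12\cdot2^{-k}$, hence second moment at most $24\cdot2^{-k}$. Since $H/t\le2^{1-k}$ for $k\le J$, \eqref{eq:bern} bounds the $L^2$ norm of this maximum by $Ck2^{-k/2}\sqrt{H/t}$. These bounds are summable in $k$, and $2^{-J}\le H/t\le\sqrt{H/t}$. Thus $\norm{Z_t}_{L^2}\le C\sqrt{H/t}$.

\medskip\noindent\textit{Step 3: conclusion.} Put $p=\nu^*(d')$ and $\nu=\lambda+\mu$, and let $\epsilon$ be the optimality gap in the statement. If $\nu=p$ or the second alternative in \eqref{eq:alt} holds, we are done, because $\alpha\le L$. Otherwise let $(\lambda',\mu')\in\Theta$ be a fluid minimizer at $d'$. By \eqref{eq:qg},
\[
\tfrac\alpha2\norm{\nu-p}^2\le D(\lambda,\mu,d')-D(\lambda',\mu',d')\le\epsilon+K\norm{\nu-p}\,\mathbb G_tg_{p,\nu}\le\epsilon+\tfrac\alpha4\norm{\nu-p}^2+\frac{K^2Z_t^2}\alpha .
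\]
Rearranging proves the theorem. \qed

\end{document}
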